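\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bW}{\mathbb W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\sG}{\mathscr G}
\newcommand{\sD}{\mathscr D}
\newcommand{\sC}{\mathscr C}
\newcommand{\dd}{\mathsf d}
\newcommand{\uV}{\underline V}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\bf Turnpike Property of a Linear-Quadratic Optimal Control Problem with Hidden Regime Switching and a Noisy Input Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a nonhomogeneous stochastic linear-quadratic problem whose system matrix and cost are driven by a finite Markov chain that the controller cannot see. The control then affects how fast the regime is learned, and Riccati equations no longer give the optimum. We assume positive transition rates, positive definite weights, bounded forcing, nondegenerate additive noise and a constant input matrix. We also assume that the realized input, which is the control plus a white noise, is recorded, and that the regime acts in directions reached by the plant noise. This includes observation of the state alone for a switching plant driven by a noisy actuator with known dynamics. If the system is stabilizable from the observations, the optimal control has an exponential turnpike property. On a suitable probability space, the optimal state, the regime and the realized input coincide with those of a horizon-independent process throughout $[s,T-s]$, outside an event of probability $O(e^{-\beta s})$. The limit control has bounded regret over all horizons. If the regimes have distinct transfer functions, stabilizability with the regime observed is necessary and sufficient for these conclusions.

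\medskip
\noindent{\bf Keywords.} Turnpike property, hidden regime switching, dual control, linear-quadratic problems, Wonham filter, relative entropy, stabilizability.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 93E11, 93E15, 93E20.

\section{Introduction}

Let $\alpha(\cdot)$ be a Markov chain on $\mathcal M=\{1,\dots,m_0\}$, $m_0\ge2$, with generator $(\lambda_{ij})$. Let $(W^0,W)$ be an independent standard Brownian motion in $\R^m\times\R^d$. Our {\it state equation} in $\R^n$ is
\begin{equation}\label{state}
\begin{cases}
dX(t)=[A(\alpha(t))X(t)+b(t,\alpha(t))]dt+B\,dU(t)+\sigma\,dW(t),\\
dU(t)=u(t)dt+\kappa\,dW^0(t).
\end{cases}
\end{equation}
Here $u$ is the control and $dU$ is the input that the system actually receives. The controller observes $X$ and $U$, but never $\alpha$. The running cost is
$$g(t,x,i,u)=\frac12\Big\langle\begin{pmatrix}Q(i)&S(i)^\top\\S(i)&R(i)\end{pmatrix}\begin{pmatrix}x\\u\end{pmatrix},\begin{pmatrix}x\\u\end{pmatrix}\Big\rangle+\langle q(t,i),x\rangle+\langle r(t,i),u\rangle.$$
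We make the following assumptions.

\medskip
{\bf(H1)} $\lambda_{ij}>0$ for $i\ne j$. The maps $b,q,r$ are Borel and bounded on $[0,\infty)\times\mathcal M$.

\medskip
{\bf(H2)} $\kappa>0$, the matrix $\sigma\in\R^{n\times d}$ is injective, and $(B,\sigma)$ has rank $n$. The columns of $A(i)-A(j)$ and the vectors $b(t,i)-b(t,j)$ lie in the range of $\sigma$.

\medskip
{\bf(H3)} The block matrix in $g$ is symmetric and positive definite for each $i$.

\medskip
Two classes of models satisfy (H2). In the first, $\sigma$ is invertible, $A(\cdot)$ and $b(\cdot)$ are unrestricted, and $\kappa>0$ is as small as we like. In the second, a plant $X_1$ is driven by an actuator $X_2$:
$$dX_1=[A_1(\alpha)X_1+B_1(\alpha)X_2+b_1(t,\alpha)]dt+\sigma_1dW,\qquad dX_2=(A_2X_2+u)dt+\kappa\,dW^0,$$
with $\sigma_1$ invertible. In this class $U$ can be computed from $X$, so only the state is observed. Both plant matrices $A_1$ and $B_1$ depend on the hidden regime.

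Let $\Delta$ be the simplex of probability vectors on $\mathcal M$. An {\it initial pair} is a point $z=(x,\pi)\in\sD=\R^n\times\Delta$. An {\it admissible control} on $[s,T]$ for $z$ is a weak solution of \eqref{state} with $X(s)=x$, $U(s)=0$ and $\alpha(s)\sim\pi$, in which $u$ is a predictable functional of $(X,U)$ and $\E\int_s^T|u|^2dt<\infty$. By a weak solution we mean that, given the whole path of $\alpha$, the pair $(W^0,W)$ is a Brownian motion for the filtration of $(X,U)$. We identify controls for which $(\alpha,X,U)$ has the same law.

\medskip
{\bf Problem (LQ)$_T$.} Given $z\in\sD$, minimize
$$J_T(z;u)=\E\int_0^Tg(t,X(t),\alpha(t),u(t))dt$$
over the admissible controls on $[0,T]$. The infimum is denoted by $V_T(z)$.

\medskip
Our last assumption is {\it stabilizability from the observations}.

\medskip
{\bf(H4)} There are $K_0,\beta_0>0$ such that, for all $0\le s<T$ and $z\in\sD$, some admissible control satisfies
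$$\E|X(t)|^2\le K_0(1+e^{-\beta_0(t-s)}|x|^2)\quad(s\le t\le T),\qquad \E\int_s^T|u|^2dt\le K_0(1+|x|^2+T-s).$$

The turnpike property says that, away from both ends of $[0,T]$, the optimal pair is close to a pair that does not depend on $T$. For stochastic linear-quadratic (LQ) problems it was established by Sun, Wang and Yong \cite{SWY} and developed in \cite{SY,JJSY}. Turnpikes in distribution are studied in \cite{Schiessl}. Mei, Wang and Yong treated regime switching, first for homogeneous systems \cite{MWY1} and then with random nonhomogeneous terms \cite{MWY2}. Later work covers mean-field problems \cite{MRW}, zero-sum games \cite{LWZ} and ergodic problems with random coefficients \cite{LT}. In all these papers the controller sees the coefficients, and the optimal feedback is affine.

The random forcing in \cite{MWY2} suggests going further. If a hidden chain enters only $b,q,r$, we may replace these terms by their filters and obtain a problem of the type studied there. When the chain enters $A$, this reduction fails. The rate at which information arrives depends on $(A(i)-A(j))X$, so the control serves both to regulate and to learn. This is dual control in the sense of Feldbaum \cite{Feldbaum}. The separated problem, whose state is $X$ together with the Wonham filter \cite{Wonham}, is nonlinear, unbounded and degenerate.

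The closest work on hidden regimes is that of Dufour and Bertrand \cite{DB}, Caines and Zhang \cite{CZ}, Bercu, Dufour and Yin \cite{BDY}, and Tan and Zhang \cite{TZ}. These authors allow $B$ to depend on the regime and need no input noise. They analyse particular certainty-equivalence feedbacks and do not describe the optimal controls. Long-time results are also known for several classes of fully observed nonlinear problems \cite{HMR,Conforti,LLT}. We know of no turnpike theorem for an LQ problem whose system matrix is hidden.

Under (H1)--(H4) we prove the following.

\medskip
$\bullet$ {\bf Turnpike} (Theorem \ref{main}). The optimal process can be coupled with a $T$-independent process, started from any other initial pair, so that
$$\bP\big(\text{states, regimes and realized inputs agree on all of }[s,T-s]\big)\ge1-Ke^{-\beta s}.$$
Under this coupling, $\E|\bar X_T(t)-\bar X_\infty(t)|^2\le K(e^{-\beta t}+e^{-\beta(T-t)})$. Here $K$ depends on the initial states but not on $T$.

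$\bullet$ {\bf Optimality of the limit} (Proposition \ref{regret}, Theorem \ref{auton}). The limit control is optimal up to a constant for all horizons at once. For time-invariant data the turnpike can be taken stationary, and $V_T(z)=\varrho T+\phi(z)+O(e^{-\beta T})$.

\medskip
No smallness of the differences between regimes is assumed. When the transfer functions of the pairs $(A(i),B)$ are distinct, (H4) is equivalent to the stabilizability condition of \cite{MWY2}. If that condition fails, the optimal cost per unit time tends to infinity (Theorem \ref{criterion}).

The proof uses no differential equation for the value function. Under (H2), the cost is a strongly convex function of the {\it law of the observations}, in the sense of relative entropy. The value function is also concave in the prior. Together these facts bound the dependence of the whole optimal law on the prior, uniformly in $T$. Contraction of the filter then gives uniform mixing of the optimal processes, and an interpolation between horizons turns mixing into the turnpike estimate.

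Several tools are borrowed. The entropy inequality adapts an argument of Csisz\'ar \cite{Csiszar}. Concavity has long been used to bound relative values in finite partially observed models \cite{Platzman}. The filter contraction comes from \cite{AZ,CF}, and the weighted coupling follows the weak Harris theorem of \cite{HMS}.

Section \ref{s2} solves Problem (LQ)$_T$. Section \ref{s3} gives estimates that are uniform in the horizon, and Section \ref{s4} proves the turnpike property. Section \ref{s5} treats optimality of the limit and stabilizability. Section \ref{s6} contains concluding remarks, and the longer proofs are in Section \ref{s7}.

\section{Optimal Control of Problem (LQ)$_T$}\label{s2}

In this section (H1)--(H3) hold. Put $\Psi(x)=1+|x|^2$. Adding a constant to $g$ does not change the optimal controls. We therefore assume, for some $c>0$, that
$$g(t,x,i,u)\ge c(|x|^2+|u|^2),\qquad R(i)\ge3cI.$$
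We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$, and $\cH(\mu|\nu)$ for relative entropy. Recall that
\begin{equation}\label{entineq}
\|\mu-\nu\|^2\le\tfrac12\cH(\mu|\nu),\qquad \mu(E)\log\frac1{\nu(E)}\le\cH(\mu|\nu)+\log2.
\end{equation}

By (H2), $A(i)=A(1)+\sigma F(i)$ and $b(t,i)=b(t,1)+\sigma f(t,i)$, with $f$ bounded. Let $h_i(t,x)=F(i)x+f(t,i)$. Define $Y$ on $[s,T]$ by $dY=h_{\alpha(t)}(t,X)dt+dW$ and $Y(s)=0$. Then
\begin{equation}\label{XUY}
dX=[A(1)X+b(t,1)]dt+B\,dU+\sigma\,dY.
\end{equation}
Since $\sigma$ is injective, observing $(X,U)$ is the same as observing $(U,Y)$. We regard $(U,Y)$ as the coordinate process on path space. Let $\bW$ be the law of $(\kappa W^0,W)$ started from zero at time $s$, and let $(\sG_t)$ be the $\bW$-augmented coordinate filtration.

Given $z$, equation \eqref{XUY} defines $X$ path by path. Set
$$\zeta_i(t)=\int_s^t\langle h_i(l,X(l)),dY(l)\rangle-\frac12\int_s^t|h_i(l,X(l))|^2dl.$$
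Because $X$ is affine in $x$, only finitely many stochastic integrals occur here, and we take versions continuous in $(t,x)$. The Zakai equation has the solution $\rho_i=e^{\zeta_i}\tilde\rho_i$, where
\begin{equation}\label{zakai}
\frac{d}{dt}\tilde\rho_i=\sum_j\lambda_{ji}e^{\zeta_j-\zeta_i}\tilde\rho_j,\qquad\tilde\rho(s)=\pi.
\end{equation}
Put $\Pi=\rho/\sum_i\rho_i$ and $Z=(X,\Pi)$. The process $Z$ is continuous in $z$ and has the flow property. All entries of $\Pi(t)$ are positive for $t>s$.

Let $\bP^{s,z}$ be the law of $(\alpha,U,Y)$ when $u=0$. Apply Girsanov's theorem conditionally on $\alpha$ \cite[Chapter 7]{LS}. Under any admissible control, the law up to time $t$ has density $L(t)$ with respect to $\bP^{s,z}$. Here $L$ is the stochastic exponential of $\kappa^{-2}\int\langle u,dU\rangle$, set to zero once $\int|u|^2$ diverges. This density is a function of the observed path alone. Hence, for every control, $\Pi(t)$ is the conditional law of $\alpha(t)$ given $\sG_t$ \cite[Chapters 8--9]{LS}.

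Write $\bar h(t,z)=\sum_i\pi_ih_i(t,x)$ and $\bar g(t,z,u)=\sum_i\pi_ig(t,x,i,u)$. A {\it policy} for $(s,z)$ is a law $\bQ\ll\bW$ under which
\begin{equation}\label{policy}
dU=u\,dt+\kappa\,dW^0,\qquad dY=\bar h(t,Z)dt+dI,\qquad\E^\bQ\int_s^T|u|^2dt<\infty,
\end{equation}
where $u$ is predictable and $(W^0,I)$ is a $(\sG_t)$-Brownian motion. The observation law of an admissible control is a policy. Conversely, given a policy, weighting $\bP^{s,z}$ by the corresponding $L(T)$ gives an admissible control. We identify the two and use the same letter for the joint law with $\alpha$. For two policies with the same $(s,z)$, including $\alpha$ does not change their total variation distance on any interval $[s,t]$.

Let $\cH_t$ denote entropy on $\sG_t$. If two such policies satisfy $\bQ\ll\bQ'$ on $\sG_t$, F\"ollmer's formula \cite{Follmer,Leonard} gives
\begin{equation}\label{follmer}
\cH_t(\bQ|\bQ')=\frac1{2\kappa^2}\E^\bQ\int_s^t|u-u'|^2dl.
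\end{equation}

The Hilbert distance on $\Delta$ is $d_H(\pi,\pi')=\log\max_{i,j}\frac{\pi_i'\pi_j}{\pi_i\pi_j'}$. The maximum is taken over the common support, and $d_H=\infty$ if the supports differ. The next lemma is \cite[Theorem 2.2]{CF}. We include a proof because our $h_i$ depend on the observed path.

\begin{lemma}\label{filter}
Let $\lambda=2\min_{i\ne j}\sqrt{\lambda_{ij}\lambda_{ji}}$. For two priors, the same $x$ and the same observed path, $\delta(t)=d_H(\Pi(t),\Pi'(t))$ satisfies
$$\delta(t)\le e^{-\lambda(t-s)}\delta(s),\qquad\tanh(\delta(t)/4)\le e^{-\lambda(t-s)}.$$
\end{lemma}

\begin{proof}
The map $\pi\mapsto\rho(t)$ is linear and positive, so $\delta(t)\le\delta(s)$. For $t>s$, the ratios $y_i=\rho_i'/\rho_i$ satisfy $\dot y_i=\sum_{j\ne i}\lambda_{ji}(\rho_j/\rho_i)(y_j-y_i)$. Let $y_i$ be the largest ratio and $y_j$ the smallest. Then, almost everywhere,
$$\dot\delta\le-\lambda_{ji}\frac{\rho_j}{\rho_i}(1-e^{-\delta})-\lambda_{ij}\frac{\rho_i}{\rho_j}(e^\delta-1)\le-2\lambda\sinh(\delta/2).$$
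Thus $\dot\delta\le-\lambda\delta$ and $\frac d{dt}\log\tanh(\delta/4)\le-\lambda$.
\end{proof}

We shall often use one fact about a concave function $\varphi\ge0$ on $\Delta$. If $\pi'\ge\e\pi$ with $0<\e<1$, then $\pi'=\e\pi+(1-\e)\pi''$ for some $\pi''\in\Delta$. Consequently
\begin{equation}\label{conc}
\varphi(\pi')\ge\e\varphi(\pi).
\end{equation}
In particular, this holds with $\e=e^{-d_H(\pi,\pi')}$.

To compare horizons we need terminal costs. Let $\sC_M$ be the set of lower semicontinuous functions $\psi$ on $\sD$ that are concave in $\pi$ and satisfy $0\le\psi\le M\Psi$. For $\psi\in\sC_M$, put
$$J(s,z;\bQ)=\E^\bQ\Big[\int_s^T\bar g(t,Z,u)dt+\psi(Z(T))\Big],\qquad V(s,z)=\inf_\bQ J(s,z;\bQ).$$
Problem (LQ)$_T$ is the case $s=0$, $\psi=0$. The following result is proved in Section \ref{s7}.

\begin{proposition}\label{finite}
Let {\rm(H1)--(H3)} hold, let $\psi\in\sC_M$, and put $c_0=2\kappa^2c$.

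{\rm(i)} There is a unique optimal policy $\bQ^{s,z}$, and it is Borel in $z$. Every policy $\bQ$ satisfies
\begin{equation}\label{gap}
c_0\,\cH(\bQ|\bQ^{s,z})\le J(s,z;\bQ)-V(s,z).
\end{equation}
A total variation limit of policies with bounded costs is a policy, and the cost is lower semicontinuous along such limits.

{\rm(ii)} $V(s,\cdot)\in\sC_{M'}$ for some $M'$. Let $\pi'=\e\pi+(1-\e)\pi''$ with $0<\e<1$, and let $\bQ'$ be a policy for $(x,\pi')$. Weighting $\bQ'$ by $\pi_{\alpha(s)}/\pi'_{\alpha(s)}$ gives a policy $\tilde\bQ$ for $(x,\pi)$, and
\begin{equation}\label{transfer}
J(s,x,\pi';\bQ')\ge\e J(s,x,\pi;\tilde\bQ)+(1-\e)V(s,x,\pi'').
\end{equation}

{\rm(iii)} For $s\le t\le T$,
$$V(s,z)=\min_\bQ\E^\bQ\Big[\int_s^t\bar g\,dl+V(t,Z(t))\Big],$$
and the restriction of $\bQ^{s,z}$ to $[s,t]$ is the minimizer. Under $\bQ^{s,z}$, the conditional law given $\sG_t$ of the regime and the observation increments after $t$ is $\bQ^{t,Z(t)}$.
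\end{proposition}

\section{Asymptotic Behavior of Optimal Controls}\label{s3}

In this section (H1)--(H4) hold and $\psi\in\sC_M$. The constants $K,\beta>0$ may change from line to line. They depend on the data and on $M$, but not on $\psi$, the times or the initial pairs. Write $\E^{s,z}$ for expectation under $\bQ^{s,z}$, and put
$$\uV(t)=\inf_{z\in\sD}V(t,z),\qquad w(t,z)=V(t,z)-\uV(t).$$
The first estimate takes the place of the bound on the Riccati solution. Its proof is in Section \ref{s7}.

\begin{proposition}\label{bounds}
There is $p\in(1,2)$, depending only on the data and $M$, such that for $0\le s\le t\le T$,
\begin{align}
&0\le w(t,z)\le K\Psi(x),\label{bias}\\
&\E^{s,z}\int_s^t(|X|^2+|u|^2)dl\le K(\Psi(x)+t-s),\label{energy}\\
&\E^{s,z}\Psi(X(t))^k\le K\big(1+e^{-\beta(t-s)}\Psi(x)^k\big),\qquad k\in\{1,p\}.\label{moment}
\end{align}
\end{proposition}

We next bound the effect of the prior on the entire optimal law.

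\begin{lemma}\label{prior}
For the joint laws of $(\alpha,U,Y)$ on $[s,T]$,
$$\|\bQ^{s,x,\pi}-\bQ^{s,x,\pi'}\|\le K\sqrt{d_H(\pi,\pi')\Psi(x)}.$$
\end{lemma}

\begin{proof}
We may assume $0<\delta=d_H(\pi,\pi')\le1$. Apply \eqref{transfer} with $\bQ'=\bQ^{s,x,\pi'}$ and $\e=e^{-\delta}$, and then apply \eqref{conc} to $w$. This gives
$$J(s,x,\pi;\tilde\bQ)-\uV(s)\le e^\delta w(s,x,\pi')\le e^{2\delta}w(s,x,\pi).$$
By \eqref{gap} and \eqref{bias},
$$c_0\cH(\tilde\bQ|\bQ^{s,x,\pi})\le(e^{2\delta}-1)w(s,x,\pi)\le K\delta\Psi(x).$$
Also $\|\tilde\bQ-\bQ'\|\le e^\delta-1$. The claim follows from \eqref{entineq}.
\end{proof}

Let $N\ge1$ be at least four times the constant in Lemma \ref{prior}. Define
$$\dd(z,z')=\begin{cases}\min\{1,N\sqrt{d_H(\pi,\pi')\Psi(x)}\},&x=x',\\1,&x\ne x'.\end{cases}$$

\begin{proposition}\label{mix}
Let $\varphi$ be Borel on $\sD$, with $|\varphi(z)-\varphi(z')|\le\dd(z,z')(\Psi(x)+\Psi(x'))$ for all $z,z'$. Then, for $s\le t\le T$,
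$$|\E^{s,z}\varphi(Z(t))-\E^{s,z'}\varphi(Z(t))|\le Ke^{-\beta(t-s)}(\Psi(x)+\Psi(x')).$$
\end{proposition}

\begin{proof}
By \eqref{moment}, there is $K_1$ such that, for all sufficiently large $\tau$ and $t+\tau\le T$,
\begin{equation}\label{lyap}
\E^{t,z}\Psi(X(t+\tau))^p\le\tfrac14\Psi(x)^p+K_1.
\end{equation}
We construct couplings $(\hat Z,\hat Z')$ of the laws of $Z(t+\tau)$ under $\bQ^{t,z}$ and $\bQ^{t,z'}$. The number $\tau\ge2$ is fixed large enough for \eqref{lyap} and for Steps 1 and 2.

\medskip
{\it Step 1. Nearby pairs.} Suppose $\dd(z,z')<1$, so that $x=x'$. Couple the observed paths maximally. By Lemma \ref{prior}, they differ with probability at most $\dd(z,z')/4$. When they agree, the states agree and Lemma \ref{filter} applies. Since $\E^{t,z}\Psi(X(t+\tau))\le K\Psi(x)$ with $K$ independent of $\tau$, we get
$$\E\,\dd(\hat Z,\hat Z')\le(\tfrac14+Ke^{-\lambda\tau/2})\,\dd(z,z')\le\tfrac12\dd(z,z').$$

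{\it Step 2. Pairs in a bounded set.} Suppose $\Psi(x)^p+\Psi(x')^p\le8K_1$. Let $\Xi$ consist of $X(t+1)$ and the increments of $(U,Y)$ on $[t+1,t+\tau]$. It determines $X(t+\tau)$. Put $\Gamma=\{|X(t+\tau)|\le1\}$. Let $\nu$ be the law of $\Xi$, conditioned on $\Gamma$, when $u=0$, $\alpha(t+1)=1$ and $X(t+1)$ is uniform on the unit ball.

When $u=0$ and $\alpha$ is given, the transitions of $X$ are Gaussian. Over a time of fixed positive length their covariances are bounded above and below, because $\kappa^2BB^\top+\sigma\sigma^\top>0$. Also $\bP^{t,z}(\alpha(t+1)=1)$ is bounded below. Hence the laws of $\Xi$ under $\bP^{t,z}$ and $\bP^{t,z'}$ both dominate $c_1\nu$, with $c_1>0$ independent of $t,z,z'$.

Apply \eqref{gap} on $[t,t+\tau]$, with terminal cost $w(t+\tau,\cdot)$, to the zero control. By \eqref{bias},
$$c_0\cH_{t+\tau}(\bP^{t,z}|\bQ^{t,z})\le\E^{\bP^{t,z}}\Big[\int_t^{t+\tau}\bar g\,dl+w(t+\tau,Z(t+\tau))\Big]\le K.$$
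The same holds for $z'$. Let $\mu,\mu'$ be the laws of $\Xi$ under the two optimal policies. By \eqref{entineq}, there is $\gamma>0$ such that both give mass at least $\gamma$ to every set of $\nu$-measure at least $1/2$. Split $\Gamma$ into the part where $\mu\le\mu'$ and its complement. One part has $\nu$-measure at least $1/2$, so $(\mu\wedge\mu')(\Gamma)\ge\gamma$.

We can therefore couple so that, with probability at least $\gamma$, the two copies of $\Xi$ agree and lie in $\Gamma$. On this event the final states agree and $\Psi\le2$. By Lemma \ref{filter}, the final filters are within Hilbert distance $4\,{\rm artanh}(e^{-\lambda(\tau-1)})$. Thus $\dd(\hat Z,\hat Z')\le1/2$ on this event, once $\tau$ is large in terms of $N$ and $\lambda$. It follows that $\E\,\dd(\hat Z,\hat Z')\le1-\gamma/2$.

\medskip
{\it Step 3. Contraction.} For $\eta>0$, put
$$G(z,z')=1+\eta\Psi(x)^p+\eta\Psi(x')^p,\qquad\tilde\dd=\dd^{1-1/p}G^{1/p}.$$
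H\"older's inequality gives $\E\tilde\dd\le(\E\dd)^{1-1/p}(\E G)^{1/p}$. By \eqref{lyap}, every coupling satisfies $\E G(\hat Z,\hat Z')\le(1+2\eta K_1)G(z,z')$. So, for small $\eta$, Steps 1 and 2 contract $\tilde\dd$ by a fixed factor less than one.

In the remaining case, $\dd(z,z')=1$ and $\Psi(x)^p+\Psi(x')^p>8K_1$. Then \eqref{lyap} gives, for any coupling,
$$\E G(\hat Z,\hat Z')\le\frac{1+4\eta K_1}{1+8\eta K_1}G(z,z').$$
In all cases we have a coupling with $\E\tilde\dd(\hat Z,\hat Z')\le\vartheta\tilde\dd(z,z')$, for a fixed $\vartheta<1$.

Now $|\varphi(z)-\varphi(z')|\le K\tilde\dd(z,z')$. By the Markov property and induction, $\varphi_k(z)=\E^{t-k\tau,z}\varphi(Z(t))$ satisfies
$$|\varphi_k(z)-\varphi_k(z')|\le K\vartheta^k\tilde\dd(z,z')\le K\vartheta^k(\Psi(x)+\Psi(x')).$$
Take $k=\lfloor(t-s)/\tau\rfloor$ and use \eqref{moment} on the interval $[s,t-k\tau]$.
\end{proof}

\section{Strong Turnpike Property}\label{s4}

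Let $\bQ_T^z$ be the optimal policy of Problem (LQ)$_T$, and let $\bar u_T^z$ be its control functional. Denote by $\cL_{s,t}(\bQ)$ the law under $\bQ$ of the path
$$\big(X(l),\alpha(l),U(l)-U(s)\big)_{s\le l\le t}.$$

\begin{theorem}\label{main}
Let {\rm(H1)--(H4)} hold. For each $z\in\sD$ there is a control $\bQ_\infty^z$ on $[0,\infty)$, admissible on bounded intervals, with control functional $\bar u_\infty^z$. There are also $K,\beta>0$ such that the following hold for all $z,z'\in\sD$ and $0\le s\le t\le T$. We write $\mathcal K=1+|x|^2+|x'|^2$.

{\rm(i)} Under both $\bQ_T^z$ and $\bQ_\infty^z$,
$$\E|X(t)|^2\le K(1+e^{-\beta t}|x|^2),\qquad\E\int_0^t|u|^2dl\le K(1+|x|^2+t).$$

{\rm(ii)} The two control functionals, evaluated on the same observed path, satisfy
$$\E^{\bQ_T^z}\int_0^t|\bar u_T^z-\bar u_\infty^z|^2dl\le Ke^{-\beta(T-t)}(1+e^{-\beta t}|x|^2).$$

{\rm(iii)} Every admissible control $\bQ$ on $[0,T]$ for $z$ satisfies
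$$\|\cL_{s,t}(\bQ)-\cL_{s,t}(\bQ_\infty^{z'})\|\le K\mathcal K(e^{-\beta s}+e^{-\beta(T-t)})+K\sqrt{J_T(z;\bQ)-V_T(z)}.$$

{\rm(iv)} There is a coupling of $\bQ_T^z$ and $\bQ_\infty^{z'}$, independent of $s$ and $t$, with these properties. For $s\le T/2$, the states, regimes and input increments agree throughout $[s,T-s]$ with probability at least $1-K\mathcal Ke^{-\beta s}$. Moreover, the two states satisfy
$$\E|\bar X_T(t)-\bar X_\infty(t)|^2\le K\mathcal K^2(e^{-\beta t}+e^{-\beta(T-t)}).$$
\end{theorem}

By \eqref{state}, the increments of the plant noise $W$ also agree on the event in (iv). Part (iii) shows that the turnpike is stable under small losses of optimality.

\begin{proof}
Let $V_T(t,z)$ be the value on $[t,T]$ with no terminal cost, and let $\uV_T(t)$ be its infimum over $z$. By \eqref{bias} with $\psi=0$, there is $M$ such that $V_T(t,\cdot)-\uV_T(t)\in\sC_M$ for all $t\le T$. We use Section \ref{s3} with this $M$.

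\medskip
{\it Step 1. Interpolation between horizons.} Let $T'>T$ and $\psi=V_{T'}(T,\cdot)-\uV_{T'}(T)$. For $0\le\theta\le1$, let $V^\theta(t,z)$ be the value on $[t,T]$ with terminal cost $\theta\psi$. Let $\E^{t,z}_\theta$ be the corresponding optimal expectation.

The function $\theta\mapsto V^\theta(t,z)$ is an infimum of affine functions. It has the supergradient $\E^{t,z}_\theta\psi(Z(T))$, which is bounded in $\theta$ by \eqref{moment}. Together with dynamic programming, this gives
$$\Phi(t,z):=V_{T'}(t,z)-V_T(t,z)=\uV_{T'}(T)+\int_0^1\E_\theta^{t,z}\psi(Z(T))\,d\theta.$$
If $\dd(z,z')<1$, then $x=x'$ and $d_H(\pi,\pi')\le\dd(z,z')$. In that case \eqref{conc} gives $|\psi(z)-\psi(z')|\le2M\dd(z,z')\Psi(x)$. Otherwise we use $0\le\psi\le M\Psi$. So Proposition \ref{mix} applies to $\psi/M$, uniformly in $\theta$, and
\begin{equation}\label{osc}
|\Phi(t,z)-\Phi(t,z')|\le Ke^{-\beta(T-t)}(\Psi(x)+\Psi(x')).
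\end{equation}

{\it Step 2. The limit control.} On $[0,t]$, the policies $\bQ_T^z$ and $\bQ_{T'}^z$ are optimal for the terminal costs $V_T(t,\cdot)$ and $V_{T'}(t,\cdot)$. Apply \eqref{gap} in each problem to the optimizer of the other, and add. The running costs cancel, leaving
$$c_0\big[\cH_t(\bQ_T^z|\bQ_{T'}^z)+\cH_t(\bQ_{T'}^z|\bQ_T^z)\big]\le\E^{\bQ_T^z}\Phi(t,Z(t))-\E^{\bQ_{T'}^z}\Phi(t,Z(t)).$$
By \eqref{osc} and \eqref{moment}, the right side is at most $Ke^{-\beta(T-t)}(1+e^{-\beta t}|x|^2)$.

Thus $\bQ_{T'}^z$ is Cauchy in total variation on each $\sG_t$. The limits are consistent. They are policies by \eqref{energy} and Proposition \ref{finite}(i), and they define $\bQ_\infty^z$. The bounds \eqref{energy} and \eqref{moment} pass to the limit by lower semicontinuity, which proves (i). Lower semicontinuity of entropy gives
\begin{equation}\label{entlim}
\cH_t(\bQ_T^z|\bQ_\infty^z)\le Ke^{-\beta(T-t)}(1+e^{-\beta t}|x|^2).
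\end{equation}
By \eqref{follmer}, this is (ii).

\medskip
{\it Step 3. The initial layer.} Fix a Borel set of paths on $[s,t]$. Let $\varphi(z)$ be its probability under the optimal policy on $[s,T]$ from $z$. Lemma \ref{prior} gives $|\varphi(z)-\varphi(z')|\le\dd(z,z')$. By Propositions \ref{finite}(iii) and \ref{mix},
\begin{equation}\label{initial}
\|\cL_{s,t}(\bQ_T^z)-\cL_{s,t}(\bQ_T^{z'})\|\le K\mathcal Ke^{-\beta s}.
\end{equation}
Compare $\bQ$ with $\bQ_T^z$ by \eqref{gap}, and $\bQ_T^{z'}$ with $\bQ_\infty^{z'}$ by \eqref{entlim}. Then (iii) follows from \eqref{entineq} and the triangle inequality.

\medskip
{\it Step 4. A single coupling.} For integers $0\le k\le T/2$, let $\mu_k$ and $\nu_k$ be the laws $\cL_{k,T-k}$ of $\bQ_T^z$ and $\bQ_\infty^{z'}$. By (iii), $\|\mu_k-\nu_k\|\le K\mathcal Ke^{-\beta k}$. The windows $[k,T-k]$ are nested. Couple maximally on the smallest window and then enlarge it one step at a time. While the paths agree, couple their conditional extensions maximally. After a disagreement, extend them independently.

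The probability that the first disagreement occurs at window $k$ is at most
$$\|\mu_k-\nu_k\|+\|\mu_{k+1}-\nu_{k+1}\|\le2\|\mu_k-\nu_k\|,$$
where the second term is absent for the smallest window. Summing the geometric series proves the first assertion of (iv). For the second, take $s=\min(t,T-t)$. H\"older's inequality and \eqref{moment} give
$$\E|\bar X_T(t)-\bar X_\infty(t)|^2\le K\mathcal K\,\bP(\bar X_T(t)\ne\bar X_\infty(t))^{1-1/p}.$$
Decreasing $\beta$ completes the proof.
\end{proof}

\section{Optimality of the Limit and Stabilizability}\label{s5}

\subsection{Optimality of $\bQ_\infty^z$}

\begin{proposition}\label{regret}
Under {\rm(H1)--(H4)}, for all $T>0$ and $z\in\sD$,
$$0\le J_T(z;\bQ_\infty^z)-V_T(z)\le K(1+e^{-\beta T}|x|^2).$$
In particular, $\bQ_\infty^z$ minimizes both $\liminf_{T\to\infty}J_T/T$ and $\limsup_{T\to\infty}J_T/T$.
\end{proposition}

\begin{proof}
Take $\psi\ge0$ as in Step 1 above. Since $\bQ_{T'}^z$ is optimal on $[0,T]$ for this terminal cost,
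$$J_T(z;\bQ_{T'}^z)\le V_T(z)+\E^{\bQ_T^z}\psi(Z(T))\le V_T(z)+K(1+e^{-\beta T}|x|^2).$$
Let $T'\to\infty$ and use Proposition \ref{finite}(i).
\end{proof}

\begin{theorem}\label{auton}
Let {\rm(H1)--(H4)} hold, and let $b,q,r$ be independent of $t$. There are a number $\varrho$ and a function $\phi$ on $\sD$ such that
$$|V_T(z)-\varrho T-\phi(z)|\le Ke^{-\beta T}(1+|x|^2).$$
There is also a law under which $(X,\alpha,dU)$ is stationary and which can replace $\bQ_\infty^{z'}$ in Theorem {\rm\ref{main}(iii)--(iv)}, with $\mathcal K=1+|x|^2$.
\end{theorem}

\begin{proof}
Fix $z_0$ and put $a_T(l)=V_{T+l}(z_0)-V_T(z_0)\ge0$. By \eqref{osc}, uniformly in $l\ge0$,
$$|V_{T+l}(z)-V_T(z)-a_T(l)|\le Ke^{-\beta T}\Psi(x).$$
By dynamic programming, $a_{T+t}(l)$ lies between the expectations of $(V_{T+l}-V_T)(Z(t))$ under $\bQ_{T+t+l}^{z_0}$ and $\bQ_{T+t}^{z_0}$. Hence \eqref{moment} gives $|a_{T+t}(l)-a_T(l)|\le Ke^{-\beta T}$. The limit of $a_T(l)$ as $T\to\infty$ is nonnegative and additive in $l$, so it equals $\varrho l$. Therefore
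$$|V_{T+l}(z)-V_T(z)-\varrho l|\le Ke^{-\beta T}\Psi(x),$$
which proves the first claim.

Up to a shift of time, $\cL_{s+l,t+l}(\bQ_{T+l}^z)$ is the mixture of the laws $\cL_{s,t}(\bQ_T^{z'})$ over $z'=Z(l)$. By \eqref{initial} and \eqref{moment}, it lies within $K\Psi(x)e^{-\beta s}$ of $\cL_{s,t}(\bQ_T^z)$. Let $T\to\infty$ and then $t\to\infty$. The laws of the process after time $s$ under $\bQ_\infty^z$, shifted to start at zero, thus converge in total variation at rate $K\Psi(x)e^{-\beta s}$. The limit is stationary, and it is independent of $z$ by \eqref{initial}. It inherits the moment bound \eqref{moment}, so Steps 3 and 4 above apply to it.
\end{proof}

\subsection{A Criterion for (H4)}

With the regime observed, the system is {\it stabilizable} if there are matrices $\Theta(i)$ and $\Sigma(i)>0$ such that
\begin{equation}\label{lmi}
\sum_j\lambda_{ij}\Sigma(j)+\Sigma(i)(A(i)+B\Theta(i))+(A(i)+B\Theta(i))^\top\Sigma(i)\le-I,\qquad i\in\mathcal M.
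\end{equation}
This is the condition of \cite[Definition 3.2 and Proposition 3.3]{MWY2} in the absence of multiplicative noise. Write $i\sim j$ if $A(i)^kB=A(j)^kB$ for all $k\ge0$, that is, if the two transfer functions coincide. If the matrices $A(i)$ are distinct and each $(A(i),B)$ is controllable, then $i\sim j$ only for $i=j$.

The next proposition is auxiliary and is proved in Section \ref{s7}. Part (i) adds a probing signal to a sampled least-error estimator of the kind used in \cite{TZ}.

\begin{proposition}\label{stab}
Let {\rm(H1)--(H3)} hold.

{\rm(i)} If \eqref{lmi} has a solution with $\Theta(i)=\Theta(j)$ whenever $i\sim j$, then {\rm(H4)} holds.

{\rm(ii)} If $\liminf_{T\to\infty}V_T(z)/T<\infty$ for some $z$, then \eqref{lmi} has a solution.
\end{proposition}

\begin{theorem}\label{criterion}
Let {\rm(H1)--(H3)} hold, and suppose that $i\sim j$ only for $i=j$. The following are equivalent:

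{\rm(a)} the system is stabilizable with the regime observed;

{\rm(b)} condition {\rm(H4)} holds;

{\rm(c)} the conclusions of Theorem {\rm\ref{main}} hold;

{\rm(d)} $\liminf_{T\to\infty}V_T(z)/T<\infty$ for some $z\in\sD$.
\end{theorem}

\begin{proof}
Proposition \ref{stab} gives (a)$\Rightarrow$(b) and (d)$\Rightarrow$(a). Theorem \ref{main} gives (b)$\Rightarrow$(c), and its part (i) gives (c)$\Rightarrow$(d).
\end{proof}

\section{Concluding Remarks}\label{s6}

Under (H1)--(H4), the exponential turnpike survives when the regime is hidden, although the optimal feedback is no longer given by Riccati equations. For regimes with distinct transfer functions, hiding the regime does not even change the condition under which the turnpike exists.

Our model does not contain that of \cite{MWY2}. The noise here is additive, and the forcing is a bounded function of time and regime. The mean-square estimate holds under a coupling that we construct, in which the two input noises $W^0$ may differ. The constants depend on $\kappa$. We do not cover the case where only $X$ is observed and the regime acts on the directly actuated equations. There the filter depends on the control as well as on the observed path, and our proof of \eqref{gap} does not apply.

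\section{Proofs}\label{s7}

\begin{proof}[Proof of Proposition \ref{finite}]
{\it Step 1. Convexity and compactness.} By F\"ollmer's formula, a law $\bQ$ is a policy exactly when $\cH(\bQ|\bW)<\infty$ and $I=Y-\int\bar h\,dt$ is a $(\sG_t)$-Brownian motion under $\bQ$. In that case
\begin{equation}\label{compact}
\cH(\bQ|\bW)=\frac12\E^\bQ\int_s^T(\kappa^{-2}|u|^2+|\bar h|^2)dt\le K\big(T-s+J(s,z;\bQ)\big).
\end{equation}
The Brownian property is expressed by the linear conditions
$$\E^\bQ\Big[\chi\Big(e^{\sqrt{-1}\langle\xi,I(t')-I(t)\rangle}-e^{-|\xi|^2(t'-t)/2}\Big)\Big]=0,$$
for $t<t'$, $\xi\in\R^d$ and bounded $\sG_t$-measurable $\chi$. The integrands are bounded and continuous in $z$. In particular, the policies form a convex set.

The function $\tilde g=\bar g-c|u|^2$ is nonnegative and uniformly convex in $u$. Let $\tilde g^*$ be its convex conjugate in $u$, and let $\tau_k$ be the first time that $|(U,Y)|\ge k$, capped at $T$. Then
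\begin{equation}\label{dual}
\E^\bQ\int_s^T\tilde g\,dt=\sup_{k,\theta}\E^\bQ\int_s^{\tau_k}\big[\langle\theta,dU\rangle-\tilde g^*(t,Z,\theta)dt\big],
\end{equation}
where $\theta$ ranges over bounded simple predictable processes. One inequality is Fenchel's. For the other, approximate $\nabla_u\tilde g(t,Z,u)$ in $L^2(\bQ\otimes dt)$ before $\tau_k$, and let $k\to\infty$. The random variables on the right of \eqref{dual} are continuous in $z$ and bounded, locally uniformly in $z$.

The same representation holds for $c|u|^2$. Also, $\psi$ is an increasing limit of bounded continuous functions. By \eqref{follmer}, $c\,\E^\bQ\int|u|^2dt=c_0\cH(\bQ|\bP^{s,z})$. Therefore
\begin{equation}\label{convex}
\bQ\mapsto J(s,z;\bQ)-c_0\cH(\bQ|\bP^{s,z})\quad\text{is convex.}
\end{equation}

Suppose $z_k\to z$, and let $\bQ_k$ be policies for $z_k$ with bounded costs. By \eqref{compact}, their densities are uniformly integrable, so a subsequence converges weakly in $L^1(\bW)$. Expectations of bounded variables that are continuous in $z$ converge along this subsequence. Thus the limit is a policy for $z$, and its cost is at most the lower limit of the costs. This proves existence of an optimizer, the last sentence of (i), and lower semicontinuity of $V(s,\cdot)$.

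\medskip
{\it Step 2. The entropy inequality.} Let $\bQ^*$ be optimal and put $\bQ_\e=(1-\e)\bQ^*+\e\bQ$. The gap in Jensen's inequality for $\cH(\cdot|\bP^{s,z})$ at this mixture equals $(1-\e)\cH(\bQ^*|\bQ_\e)+\e\cH(\bQ|\bQ_\e)$. So \eqref{convex} gives
$$V(s,z)\le J(s,z;\bQ_\e)\le(1-\e)V(s,z)+\e J(s,z;\bQ)-c_0\e\cH(\bQ|\bQ_\e).$$
Rearrange, divide by $\e$ and let $\e\to0$. Lower semicontinuity of entropy gives \eqref{gap}, and hence uniqueness.

Extend $J$ by $+\infty$ outside the set of policies. It is then lower semicontinuous on $\sD\times L^1(\bW)$. The set $\{J\le V\}$ is Borel and is the graph of $z\mapsto\bQ^{s,z}$. So this map is Borel.

\medskip
{\it Step 3. Concavity.} Weighting by a function of $\alpha(s)$ leaves the conditional law given $\alpha$ unchanged. It therefore gives an admissible control with the same process $L$. For fixed $L$, the running cost is linear in the prior. The terminal cost is
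$$\E^\bW\Big[L(T)\Big(\sum_i\rho_i(T)\Big)\psi\Big(X(T),\frac{\rho(T)}{\sum_i\rho_i(T)}\Big)\Big].$$
This is concave in the prior, because $\rho(T)$ is linear in the prior and $\psi$ is concave. We obtain \eqref{transfer}. Taking $\bQ'$ optimal shows that $V$ is concave in $\pi$. The zero control gives $V(s,\cdot)\le M'\Psi$.

\medskip
{\it Step 4. Dynamic programming.} The conditions \eqref{policy} form a martingale problem. By the flow property of $Z$, they are preserved under conditioning on $\sG_t$ and under concatenation with a Borel family of policies \cite[Sections 1.2 and 6.1]{SV}. Absolute continuity with respect to $\bW$ is preserved as well.

Conditioning shows that the conditional cost after $t$ of any policy is at least $V(t,Z(t))$. Concatenation with $\bQ^{t,Z(t)}$ attains this value. This proves the identity in (iii). It also shows that almost all conditional laws of $\bQ^{s,z}$ are optimal, so uniqueness identifies them. Each observation law determines the joint law with $\alpha$, which gives the last assertion.
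\end{proof}

\begin{proof}[Proof of Proposition \ref{bounds}]
{\it Step 1. The relative value.} By (H4), there are $\tau_0\ge1$ and $C_0$ such that, for each $(t,z)$, some policy on $[t,t+\tau_0]$ satisfies
$$\E\int_t^{t+\tau_0}\bar g\,dl\le C_0\Psi(x),\qquad\E\Psi(X(t+\tau_0))\le\tfrac12\Psi(x)+C_0.$$
Choose $a\ge2C_0+2$ so large that the zero control gives $V(t,\cdot)\le a\Psi$ whenever $T-t\le\tau_0$. Put $D=aC_0$. We show, by backward induction in steps of length $\tau_0$, that
\begin{equation}\label{induct}
w(t,\cdot)\le a\Psi+N_0
\end{equation}
for a suitable $N_0$. The constants in this step do not depend on $N_0$.

Assume \eqref{induct} at $t'=t+\tau_0$, and put $\delta=\uV(t)-\uV(t')\ge0$. Dynamic programming gives
\begin{equation}\label{dpw}
w(t,z)=\min_\bQ\E^\bQ\Big[\int_t^{t'}\bar g\,dl+w(t',Z(t'))\Big]-\delta.
\end{equation}
The stabilizing policy yields $w(t,z)\le(a-1)\Psi(x)+D+N_0-\delta$. This proves \eqref{induct} at $z$ if $\delta\ge D$ or $\Psi(x)\ge D$.

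Suppose instead that $\delta<D$ and $\Psi(x)<D$. Choose $z^*=(x^*,\pi^*)$ with $w(t,z^*)\le1$. By \eqref{dpw},
$$\E^{t,z^*}\Big[\int_t^{t'}\bar g\,dl+w(t',Z(t'))\Big]\le D+1.$$
Averaging the integrated state equation over $[t,t+1]$ gives
$$|x^*|^2\le K\Big(1+\E^{t,z^*}\int_t^{t+1}(|X|^2+|u|^2)dl\Big)\le K.$$
Also $\cH_{t'}(\bQ^{t,z^*}|\bP^{t,z^*})\le K$ by \eqref{follmer}. The event $\{w(t',Z(t'))\le2(D+1)\}$ has probability at least $1/2$ under $\bQ^{t,z^*}$. By \eqref{entineq}, it has probability at least some $c_2>0$ under $\bP^{t,z^*}$.

Under $\bP^{t,z^*}$, the variables $|X(t')|$ and $\max_i\sup_{[t,t']}|\zeta_i|$ have uniformly bounded expectations. When the latter is at most $k$, the coefficients in \eqref{zakai} are bounded, and the off-diagonal ones are bounded below. Then all entries of $\Pi(t')$ are bounded below in terms of $k$, whatever the prior. Hence there are $K_2,\e>0$ such that, with probability at least $c_2/2$,
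$$w(t',Z(t'))\le2(D+1),\qquad|X(t')|\le K_2,\qquad\min_i\Pi_i(t')\ge\e.$$
On this event, \eqref{conc} shows that $X(t')$ belongs to the closed set
$$\mathcal O=\Big\{y:\ |y|\le K_2,\ \sup_{\pi\in\Delta}w(t',y,\pi)\le2(D+1)/\e\Big\}.$$
Under the zero control, $X(t')$ is a mixture of uniformly nondegenerate Gaussian vectors. Its density is bounded above, so the Lebesgue measure of $\mathcal O$ is bounded below. When $\Psi(x)<D$, the density is also bounded below on $\{|y|\le K_2\}$. Thus $\bP^{t,z}(X(t')\in\mathcal O)\ge\gamma_0>0$.

Use the zero control in \eqref{dpw}, with the induction hypothesis off $\mathcal O$. We obtain $w(t,z)\le K_3+(1-\gamma_0)N_0$. The choice $N_0=K_3/\gamma_0$ closes the induction and proves \eqref{bias}.

\medskip
{\it Step 2. Second moments.} The zero control from $x=0$, together with \eqref{bias}, gives $\uV(t)-\uV(t')\le K$ for $0\le t'-t\le1$. Therefore
$$\E^{s,z}\int_s^t\bar g\,dl=V(s,z)-\E^{s,z}V(t,Z(t))\le w(s,z)+\uV(s)-\uV(t)\le K(\Psi(x)+t-s).$$
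This is \eqref{energy}. By the Markov property, it also holds conditionally from any intermediate time.

We now use an argument of Datko type \cite{Datko}, with constants independent of $\tau$. Let $\tau\ge2$ and $s+\tau\le T$. By \eqref{energy}, some $t\in[s,s+\tau-1]$ satisfies $\E^{s,z}\Psi(X(t))\le K(\Psi(x)/\tau+1)$. Applying \eqref{energy} from that time gives
$$\E^{s,z}\int_{s+\tau-1}^{s+\tau}(|X|^2+|u|^2)dl\le K(\Psi(x)/\tau+\tau).$$
The state equation on this unit interval gives a bound of the same form for $\E^{s,z}\Psi(X(s+\tau))$. Fix $\tau$ large. Then, for some $K_4$,
\begin{equation}\label{drift}
\E^{s,z}\Psi(X(s+\tau))\le\tfrac18\Psi(x)+K_4.
\end{equation}

{\it Step 3. Higher moments.} Let $0<\e\le1$. Let $\tau_k$ be the first time that $\int_s^t|u|^2dl\ge k$, capped at $\min(s+\e,T)$. Put
$$\mathcal A=\int_s^{\tau_k}|u|^2dl,\qquad\Psi^*=\sup_{[s,\tau_k]}\Psi(X).$$
As in Garsia's lemma \cite{Garsia}, the conditional form of \eqref{energy} gives, under $\bQ^{s,z}$,
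$$\E\mathcal A^2=2\E\int_s^{\tau_k}|u(t)|^2\,\E\Big[\int_t^{\tau_k}|u|^2dl\,\Big|\,\sG_t\Big]dt\le K\E[\mathcal A\Psi^*].$$
Hence $\|\mathcal A\|_{L^2}\le K\|\Psi^*\|_{L^2}$. On the other hand, \eqref{XUY}, \eqref{policy} and Gronwall's inequality give
$$\|\Psi^*\|_{L^2}\le K(\Psi(x)+\e\|\mathcal A\|_{L^2})<\infty.$$
For a fixed small $\e$, we conclude that $\|\Psi^*\|_{L^2}\le K\Psi(x)$. Let $k\to\infty$ and iterate with the Markov property. This yields
\begin{equation}\label{fourth}
\E^{s,z}\Psi(X(t))^2\le K_5\Psi(x)^2,\qquad s\le t\le\min(s+\tau,T).
\end{equation}

Put $\xi=\Psi(X(s+\tau))/\Psi(x)$. If $\Psi(x)\ge8K_4$, then $\E\xi\le1/4$ by \eqref{drift}. By H\"older's inequality,
$$\E\xi^p\le(\E\xi)^{2-p}(\E\xi^2)^{p-1}\le4^{p-2}K_5^{p-1}\le\tfrac12$$
for $p>1$ close to one. For the remaining $x$, use \eqref{fourth}. Thus $\E^{s,z}\Psi(X(s+\tau))^p\le\frac12\Psi(x)^p+K$ for all $z$. Iterating this and \eqref{drift}, and using \eqref{fourth} on the last incomplete interval, proves \eqref{moment}.
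\end{proof}

\begin{proof}[Proof of Proposition \ref{stab}]
(i) For a sampling step $\e>0$, put $G_i=\int_0^\e e^{A(i)l}B\,dl$. Choose $v\in\R^m$ such that, for every pair $i\not\sim j$, some $(A(i)^k-A(j)^k)Bv$ is nonzero. This only requires avoiding finitely many proper subspaces. By analyticity,
$$\gamma_\e=\min_{i\not\sim j}|(G_i-G_j)v|>0$$
for all small $\e$. If there is no such pair, put $\gamma_\e=1$.

Let $t_k=s+k\e$, $X_k=X(t_k)$ and $\alpha_k=\alpha(t_k)$. Start from any guess $\hat\imath_0$. On $(t_k,t_{k+1}]$, apply the constant control
$$u_k=\Theta(\hat\imath_k)X_k+a_k\e|X_k|v,\qquad a_k\in\{0,1,\dots,m_0^2\}.$$
Form the predictions $\hat x_i=e^{A(i)\e}X_k+G_iu_k$. Take the smallest $a_k$ such that
$$|\hat x_i-\hat x_j|\ge\tfrac12\e\gamma_\e|X_k|\qquad\text{for all }i\not\sim j.$$
Such a value exists, because each pair excludes at most one. Let $\hat\imath_{k+1}$ be the first index whose prediction is nearest to $X_{k+1}$. This control is admissible.

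Write $X_{k+1}=X_{k+1}^0+\xi_k$, where $\xi_k$ is the contribution of $b$, $W^0$ and $W$ on the interval. Let $\E_k$ denote conditioning on the past of $(\alpha,W^0,W)$ at $t_k$. Then $\E_k|\xi_k|^2\le K$ and $|X_{k+1}^0-X_k|\le K\e|X_k|$. The chain jumps during the interval with conditional probability at most $K\e$. If it does not jump, then $X_{k+1}^0=\hat x_{\alpha_k}$.

Put $E_k=\{\hat\imath_k\not\sim\alpha_k\}$. If there is no jump and $|\xi_k|<\e\gamma_\e|X_k|/4$, then $E_{k+1}$ does not occur. Consequently
$$\E_k\big[|X_{k+1}|^2{\bf1}_{E_{k+1}}\big]\le K\e|X_k|^2+K_\e,$$
where only $K_\e$ depends on $\e$. Off $E_k$, we have $\Theta(\hat\imath_k)=\Theta(\alpha_k)$. Expand to first order in $\e$, use \eqref{lmi}, and bound the cross term with $\xi_k$ by $K\e^2|X_k|^2+K_\e$. This gives, with $C_1$ independent of $\e$,
$$\E_k\langle\Sigma(\alpha_{k+1})X_{k+1},X_{k+1}\rangle\le\langle\Sigma(\alpha_k)X_k,X_k\rangle+(-\e+C_1\e{\bf1}_{E_k}+K\e^2)|X_k|^2+K_\e.$$
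Hence $\mathcal V_k=\langle\Sigma(\alpha_k)X_k,X_k\rangle+C_1\e|X_k|^2{\bf1}_{E_k}$ satisfies
$$\E_k\mathcal V_{k+1}\le\mathcal V_k-(\e-K\e^2)|X_k|^2+K_\e.$$
Since $\mathcal V_k$ is comparable to $|X_k|^2$, a small fixed $\e$ gives $\E|X_k|^2\le K(1+e^{-\beta k\e}|x|^2)$. Now (H4) follows from $|u_k|\le K|X_k|$ and the state equation.

\medskip
(ii) Let $P_l(i)$ solve the Riccati system of the observed problem with unit weights:
$$\partial_lP(i)=\sum_j\lambda_{ij}P(j)+P(i)A(i)+A(i)^\top P(i)+I-P(i)BB^\top P(i),\qquad P_0=0.$$
As the value matrix for horizon $l$, it is positive definite for $l>0$ and nondecreasing in $l$.

For an admissible control, put $\tilde X=X-\E[X|\alpha(\cdot)]$ and $\tilde u=u-\E[u|\alpha(\cdot)]$. At time $t$, these conditional means depend only on the path of $\alpha$ up to $t$. We have
$$d\tilde X=(A(\alpha)\tilde X+B\tilde u)dt+\kappa B\,dW^0+\sigma\,dW,\qquad\tilde X(0)=0.$$
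Apply It\^o's formula to $\langle P_{T-t}(\alpha(t))\tilde X,\tilde X\rangle$ and complete the square. This gives
$$\frac1cJ_T(z;u)\ge\E\int_0^T(|\tilde X|^2+|\tilde u|^2)dt\ge\E\int_0^T{\rm tr}\big[(\kappa^2BB^\top+\sigma\sigma^\top)P_{T-t}(\alpha(t))\big]dt.$$
By (H1), the probabilities of $\{\alpha(t)=i\}$ are bounded below for $t\ge1$. Restricting the last integral to $[1,T/2]$, we obtain $V_T(z)\ge c_3(T-2)\sum_i{\rm tr}\,P_{T/2}(i)$ for some $c_3>0$ and all $T>2$.

The hypothesis and monotonicity now show that $P_l$ is bounded. It converges to a positive definite solution $P$ of the algebraic Riccati system. Then $\Sigma=P$ and $\Theta=-B^\top P$ satisfy \eqref{lmi}.
\end{proof}

\end{document}
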